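# A Short Proof of the Characterization of Quadratic Growth under Control and Initial-Final State Constraints

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Bonnans and Osmolovskiĭ on optimal control problems of ordinary differential equations with control and initial-final state constraints. Under their qualification conditions, weak quadratic growth holds iff the Hamiltonian has uniform local quadratic growth and the second variation, maximized over the multipliers, is uniformly positive on the critical cone. Under the same hypotheses, the argument also covers bounded strong quadratic growth.

## 1. Introduction

This paper concerns second-order conditions that are equivalent to quadratic growth of the cost, for problems with finitely many inequality constraints on the control and finitely many constraints on the initial-final state.

For linearly independent gradients of the active control constraints, such conditions go back to Levitin, Milyutin and Osmolovskiĭ [6]; a proof of sufficiency is given by Osmolovskiĭ [8]. Bonnans and Osmolovskiĭ [3, Thm. 5.5] obtained a characterization under a uniform Mangasarian-Fromovitz condition, together with a special qualification condition on the initial-final constraints. They assume no convexity of the Hamiltonian, so the usual argument by weak limits is not available. This is the theorem that we prove.

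Among later works, Bonnans, Dupuis and Pfeiffer [2] allow state constraints, under a Legendre form assumption. Osmolovskiĭ [9] gave a shorter proof of sufficiency for one control constraint and no initial-final constraints; see also the survey [10]. We know of no earlier simplification of the full theorem.

The main simplification is in the sufficiency part. As in [3], we project the control variation on the local critical cone, and use the growth of the Hamiltonian on a small exceptional set of times. In [3] this is the set where a Hoffman constant exceeds a threshold. The threshold has to be balanced against several rates of convergence, two cases are distinguished, and feasibility is restored after the set is removed (relations (137)–(182) there). We take instead the set where the projection moves the *normalized* variation by more than 1. Dominated convergence then replaces the rates, there is one case, and feasibility need not be restored.

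For necessity, one fixed point argument replaces the two iterative schemes of [3, Section 4]. Both conditions then follow from explicit variations, without Pontryagin's principle, abstract second-order conditions or density arguments. Beyond calculus and integration theory we use Hoffman's lemma, linear programming duality and Brouwer's theorem. No result of [3] is used.

Several ingredients are borrowed. The expansion of the cost is of the kind found in [3, 7]. Correcting the initial-final constraints along directions tangent to the almost active control constraints is an idea of [3]. Needle variations and Brouwer's theorem are classical in proofs of Pontryagin's principle. Parabolic arcs combined with duality are standard in nonlinear programming (Ben-Tal [1]), and pointwise second-order tangents are used in control by Frankowska and Osmolovskiĭ [4], among others.

Section 2 states the hypotheses and gives two expansions. Sufficiency is proved in Section 3 and necessity in Section 4. Section 5 deduces the characterization of weak quadratic growth (Theorem 5.1) and its bounded strong counterpart.

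## 2. Stationary points

### 2.1. The problem

Let $T>0$. Let $\ell$, $f$, $\phi$, $\Phi$, $g$ be $C^2$ mappings with values in $\mathbb R$, $\mathbb R^n$, $\mathbb R$, $\mathbb R^r$, $\mathbb R^q$ respectively, with $f$ Lipschitz. An element $e=(u,y_0)$ of $E:=L^\infty(0,T;\mathbb R^m)\times\mathbb R^n$ determines a state $y$ by $\dot y=f(u,y)$, $y(0)=y_0$. We write $w:=(u,y)$, $\eta:=(y(0),y(T))$ and

$$J(e):=\int_0^T\ell(w(t))\,dt+\phi(\eta),\qquad G(e):=\Phi(\eta).\tag{1}$$

Accents and subscripts on $e$ are passed on to $u,y,w,\eta$. With $U:=\{u\in\mathbb R^m;\ g(u)\le0\}$ and $K:=\{0\}^{r_1}\times\mathbb R_-^{r-r_1}$, the problem is

$$\operatorname*{Min}_{e\in E}J(e);\qquad u(t)\in U\ \text{a.e.},\qquad G(e)\in K.\tag{P}$$

For $x=(v,z_0)$ set $\|x\|_1:=\|v\|_1+|z_0|$, $\|x\|_2^2:=\|v\|_2^2+|z_0|^2$ and $\|x\|_\infty:=\max(\|v\|_\infty,|z_0|)$. The letter $c$ denotes various positive constants. By Gronwall's lemma, for $e,\hat e\in E$ and every $t\in[0,T]$,

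$$\|\hat y-y\|_\infty\le c\,\big(\|\hat u-u\|_1+|\hat y(t)-y(t)|\big).\tag{2}$$

Fix a feasible point $\bar e$, and consider the inequality

$$J(e)\ge J(\bar e)+\tfrac12\alpha\|e-\bar e\|_2^2.\tag{3}$$

*Weak quadratic growth* means that, for some $\alpha,\varepsilon>0$, (3) holds for all feasible $e$ with $\|e-\bar e\|_\infty<\varepsilon$. *Bounded strong quadratic growth* means that for each $M>0$ there are $\alpha,\varepsilon>0$ such that (3) holds for all feasible $e$ with $\|u\|_\infty\le M$ and $\|y-\bar y\|_\infty<\varepsilon$. In [3] these notions are written with the norms of $w-\bar w$. This is equivalent, by (2) taken at $t=0$ and integrated over $t$.

Only states uniformly close to $\bar y$ matter. We therefore delete the inactive initial-final constraints, so that $G(\bar e)=0$.

The argument $[t]$ indicates evaluation along the reference trajectory, as in $g'[t]=g'(\bar u(t))$. For $x=(v,z_0)$ in $E_2:=L^2(0,T;\mathbb R^m)\times\mathbb R^n$, let $z_x$ solve $\dot z=f_u[t]v+f_y[t]z$, $z(0)=z_0$. Then $\|z_x\|_\infty\le c\|x\|_1$. Hence the derivatives of $J$ and $G$ at $\bar e$, denoted $J'$ and $G'$, extend to $E_2$ and are continuous for $\|\cdot\|_1$.

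### 2.2. Multipliers and qualification conditions

Set $H(u,y,p):=\ell(u,y)+pf(u,y)$ and $I_t:=\{i;\ g_i[t]=0\}$. For a row vector $\mu\in\mathbb R^{r*}$, set $\Phi^\mu:=\phi+\mu\Phi$ and $J^\mu:=J+\mu G$. A pair $(\lambda,\mu)\in L^\infty(0,T;\mathbb R^{q*})\times\mathbb R^{r*}$ is a *multiplier* if $\mu_i\ge0$ for $i>r_1$ and there is a Lipschitz costate $p$ such that, a.e.,

$$-\dot p=H_y[t],\qquad(-p(0),p(T))=(\Phi^\mu)'(\bar\eta),\tag{4}$$

$$\lambda(t)\in\Lambda_t:=\{\lambda\in\mathbb R^{q*}_+;\ \lambda_i=0\text{ for }i\notin I_t,\ \ H_u[t]+\lambda g'[t]=0\}.\tag{5}$$

Here $H$ and its derivatives are evaluated at $(\bar u(t),\bar y(t),p(t))$. We make three standing assumptions.

**(A1)** A multiplier exists. We fix its component $\mu$ and its costate $p$, and set $I_0:=\{i>r_1;\ \mu_i=0\}$ and $I_+:=\{1,\dots,r\}\setminus I_0$.

**(A2)** There are $\beta>0$ and $\bar v\in L^\infty(0,T;\mathbb R^m)$ such that $g_i[t]+g_i'[t]\bar v(t)\le-\beta$ a.e., for all $i$.

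**(A3)** For some $\varepsilon_R>0$, the operator $G'_{I_+}$ maps the space

$$E_R:=\{(v,z_0)\in E;\ \text{for a.a. }t,\ \ g_i'[t]v(t)=0\text{ whenever }g_i[t]\ge-\varepsilon_R\}$$

onto $\mathbb R^{I_+}$, and some $x^0\in E_R$ satisfies $G'_{I_+}x^0=0$ and $G_i'x^0<0$ for all $i\in I_0$.

The hypotheses of [3, Thm. 5.5] imply these. Indeed, (A2) is part of condition (61) of that paper, and (A3) is its condition (80), whose formulation presupposes (A1).

Integrating by parts, we get for any multiplier

$$J'x+\mu G'x=\int_0^TH_u[t]v\,dt=-\int_0^T\lambda g'[t]v\,dt,\quad\text{which is zero if }x\in E_R.\tag{6}$$

For $\theta\in\mathbb R^r$ put

$$d(\theta):=\sum_{i\in I_+}|\theta_i|+\sum_{i\in I_0}(\theta_i)_+,\qquad K_+:=\{\theta;\ d(\theta)=0\}=K\cap\mu^\perp.$$

The function $d$ is Lipschitz and positively homogeneous, and

$$0\le d(\theta)\le-c\,\mu\theta\quad\text{for all }\theta\in K.\tag{7}$$

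In particular $J\ge J^\mu$ at feasible points.

**Lemma 2.1.** (i) *The sets $\Lambda_t$ are bounded, uniformly for a.a. $t$, and all multipliers have the same component $\mu$.*

(ii) *There is a continuous mapping $R:\mathbb R^r\to E_R$ such that*

$$\theta+G'R(\theta)\in K_+,\qquad\|R(\theta)\|_\infty\le c\,d(\theta).\tag{8}$$

**Proof.** (i) If $\lambda\in\Lambda_t$, then $\beta\sum_i\lambda_i\le-\lambda(g[t]+g'[t]\bar v(t))=H_u[t]\bar v(t)$. If $\hat\mu$ comes from another multiplier, then $(\hat\mu-\mu)G'$ vanishes on $E_R$ by (6). Evaluation at $x^0$ gives $\hat\mu_i=0$ on $I_0$, and surjectivity then gives $\hat\mu=\mu$.

(ii) Let $\Gamma:\mathbb R^{I_+}\to E_R$ be a linear right inverse of $G'_{I_+}$. Take $R(\theta):=-\Gamma\theta_{I_+}+N\,d(\theta)\,x^0$, with a large enough constant $N$. □

### 2.3. Expansions of the cost and constraints

**Definition 2.2.** Let $M>0$. An *$M$-perturbation* is a sequence $e_k=\bar e+\sigma_kx_k$ in $E$, with $x_k=(v_k,z_{k0})$, such that

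$$0<\sigma_k\to0,\qquad\|x_k\|_2\to1,\qquad u_k(t)\in U\ \text{a.e.},\qquad\sup_k\|u_k-\bar u\|_\infty<M.$$

It is *feasible* if $G(e_k)\in K$ for all $k$, and *tangent* if $d(G'x_k)\to0$.

We freely discard finitely many terms of a sequence. Set

$$\begin{aligned}\Delta_t(u)&:=H(u,\bar y(t),p(t))-H[t],\\ Q(x)&:=\int_0^T\big(2H_{uy}[t](v,z_x)+H_{yy}[t]z_x^2\big)\,dt+(\Phi^\mu)''(\bar\eta)(z_x(0),z_x(T))^2.\end{aligned}\tag{9}$$

Since $Q$ contains no term in $v^2$, it comes from a bilinear form that is bounded for $\|\cdot\|_1$.

**Lemma 2.3.** (i) *For $F=J$ or $F=G$, uniformly for $e,\hat e$ in a bounded subset of $E$,*

$$F(\hat e)-F(e)-F'(\hat e-e)=O\big((\|e-\bar e\|_2+\|\hat e-\bar e\|_2)\,\|\hat e-e\|_2\big).\tag{10}$$

(ii) *For every $M$-perturbation,*

$$J^\mu(e_k)=J(\bar e)+\tfrac12\sigma_k^2\omega_k+o(\sigma_k^2),\quad\text{where}\quad\omega_k:=\frac2{\sigma_k^2}\int_0^T\Delta_t(u_k)\,dt+Q(x_k).\tag{11}$$

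**Proof.** (i) The mean value theorem gives, a.e.,

$$f(\hat w)-f(w)-f'[t](\hat w-w)=O\big((|w-\bar w|+|\hat w-\bar w|)\,|\hat w-w|\big).$$

By (2) and the Cauchy-Schwarz inequality, the $L^1$ norm of this remainder has the order stated in (10). By Gronwall's lemma, so has $\|\hat y-y-z_{\hat e-e}\|_\infty$. The same mean value estimate for $\ell$, $\phi$ and $\Phi$ now gives (10).

(ii) For $e\in E$ write $\delta w=(\delta u,\delta y):=w-\bar w$ and $\delta\eta:=\eta-\bar\eta$. Substituting $\ell=H-p\dot y$ and integrating by parts with (4), we obtain

$$\begin{aligned}J^\mu(e)-J(\bar e)={}&\int_0^T\Delta_t(u)\,dt+\int_0^T\big(H(u,y,p)-H(u,\bar y,p)-H_y[t]\delta y\big)\,dt\\&+\Phi^\mu(\eta)-\Phi^\mu(\bar\eta)-(\Phi^\mu)'(\bar\eta)\delta\eta.\end{aligned}\tag{12}$$

Take $e=e_k$. The second integrand is

$$\int_0^1\big(H_y(u_k,\bar y+s\delta y,p)-H_y[t]\big)\delta y\,ds=H_{uy}[t](\delta u,\delta y)+\tfrac12H_{yy}[t]\delta y^2+\varepsilon_k(t)|\delta w||\delta y|.$$

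The second derivatives of $H$ are uniformly continuous on bounded sets, and $\delta w$ is bounded and tends to $0$ in $L^2$. Hence $\varepsilon_k$ is bounded and tends to $0$ in measure. The integral of the last term is thus at most $\|\varepsilon_k\|_2\|\delta w\|_2\|\delta y\|_\infty=o(\sigma_k^2)$ in absolute value. The second line of (12) equals $\frac12(\Phi^\mu)''(\bar\eta)\delta\eta^2+o(\sigma_k^2)$. Finally $\|\delta y-\sigma_kz_{x_k}\|_\infty=O(\sigma_k^2)$ by the proof of (i), and (11) follows. □

### 2.4. Critical directions

The *critical cone* $C_2$ consists of the $x=(v,z_0)\in E_2$ such that $J'x\le0$, $G'x\in K$, and $g_i'[t]v(t)\le0$ for $i\in I_t$, a.e. The *local critical cone* is

$$C_t:=\{v\in\mathbb R^m;\ H_u[t]v\le0,\ \ g_i'[t]v\le0\text{ for }i\in I_t\}.$$

Since $\Lambda_t\ne\emptyset$, the inequalities $g_i'[t]v\le0$, $i\in I_t$, imply $H_u[t]v\ge0$. So $H_u[t]v=0$ on $C_t$. Also $-\mu G'x\ge0$ when $G'x\in K$. Therefore (6) gives

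$$C_2=\{x\in E_2;\ v(t)\in C_t\ \text{a.e.},\ \ G'x\in K_+\}.\tag{13}$$

Maximizing the Hessian of the Lagrangian $J^\mu(e)+\int_0^T\lambda g(u)\,dt$ over the multipliers, we get

$$\Omega(x):=\sup_\lambda\int_0^T\big(H_{uu}[t]+\lambda(t)g''[t]\big)v(t)^2\,dt+Q(x).\tag{14}$$

By Lemma 2.1(i), $\lambda$ ranges over all measurable selections of $\Lambda_t$, and $\Omega$ is Lipschitz on bounded subsets of $E_2$.

For $M,\alpha>0$ we shall compare the following growth conditions.

- $(J_{M,\alpha})$: every feasible $M$-perturbation satisfies $\liminf_k2\sigma_k^{-2}(J(e_k)-J(\bar e))\ge\alpha$.
- $(H_{M,\alpha})$: for a.a. $t$, we have $\Delta_t(u)\ge\frac12\alpha|u-\bar u(t)|^2$ for all $u\in U$ with $|u-\bar u(t)|<M$.
- $(\Omega_\alpha)$: $\Omega(x)\ge\alpha\|x\|_2^2$ for all $x\in C_2$.

**Remark 2.4.** Let a nonempty polyhedron be defined by finitely many linear inequalities whose data are measurable in $t$. The projection of a measurable function on it is measurable. Indeed, turning some of the inequalities into equalities yields finitely many affine subspaces, and the projection is the nearest of the projections on these subspaces that lie in the polyhedron. Projecting $0$ provides a measurable selection.

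## 3. Sufficient conditions

We use Hoffman's lemma [5] in the following form: if $a_1,\dots,a_s$ are linear forms on $\mathbb R^m$, the distance from $v$ to the cone $\{a_1\le0,\dots,a_s\le0\}$ is at most $\kappa\sum_j(a_jv)_+$, for some finite $\kappa$ independent of $v$.

**Proposition 3.1.** *Under* (A1)–(A3), *conditions $(H_{M,\alpha})$ and $(\Omega_\alpha)$ imply $(J_{M,\alpha})$.*

**Proof.** Otherwise there are $\alpha'<\alpha$ and a feasible $M$-perturbation with $J(e_k)\le J(\bar e)+\frac12\alpha'\sigma_k^2$. Since $J=J^\mu-\mu G$, (11) gives

$$\omega_k-2\sigma_k^{-2}\mu G(e_k)\le\alpha'+o(1).\tag{15}$$

Here $Q(x_k)$ is bounded, while $\Delta_t(u_k)$ and $-\mu G(e_k)$ are nonnegative. Hence $\int_0^T\Delta_t(u_k)\,dt$ and $-\mu G(e_k)$ are both $O(\sigma_k^2)$. By (10), $G(e_k)=\sigma_kG'x_k+O(\sigma_k^2)$, so (7) yields $d(G'x_k)\to0$.

*a) Projection.* By Taylor's formula and $g(u_k)\le0$,

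$$(H_u[t]v_k)_++\sum_{i\in I_t}(g_i'[t]v_k)_+\le\sigma_k^{-1}\Delta_t(u_k)+c\,\sigma_k|v_k|^2.$$

The right-hand side tends to $0$ in $L^1$, hence a.e. along a subsequence, to which we pass. Let $\tilde v_k(t)$ be the projection of $v_k(t)$ on $C_t$. Hoffman's lemma, applied for each fixed $t$, shows that $v_k(t)-\tilde v_k(t)\to0$ a.e.

*b) Truncation.* Define

$$A_k:=\{t;\ |v_k(t)-\tilde v_k(t)|\le1,\ \ |v_k(t)|\le\sigma_k^{-1/2}\},\qquad B_k:=(0,T)\setminus A_k,$$

$$x_k^A:=(\mathbf 1_{A_k}v_k,z_{k0}),\qquad\tilde x_k:=(\mathbf 1_{A_k}\tilde v_k,z_{k0}).$$

By a) and Chebyshev's inequality, $\operatorname{meas}(B_k)\to0$. The Cauchy-Schwarz inequality and dominated convergence give, respectively,

$$\|x_k-x_k^A\|_1\to0,\qquad\|x_k^A-\tilde x_k\|_2\to0.\tag{16}$$

Thus $d(G'\tilde x_k)\to0$. The control component of an element of $E_R$ lies a.e. in the convex cone $C_t$. So $\tilde x_k+R(G'\tilde x_k)$ belongs to $C_2$, by (8) and (13), and its distance to $x_k^A$ in $E_2$ tends to $0$. By $(\Omega_\alpha)$,

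$$\Omega(x_k^A)\ge\alpha\|x_k^A\|_2^2+o(1).\tag{17}$$

*c) Lower estimate.* For $\lambda\in\Lambda_t$, the function $\Delta_t+\lambda g$ and its gradient vanish at $\bar u(t)$. On $A_k$ we have $|u_k-\bar u|\le\sigma_k^{1/2}$. Hence, uniformly in $t\in A_k$ and $\lambda\in\Lambda_t$,

$$2\sigma_k^{-2}\Delta_t(u_k)\ge2\sigma_k^{-2}\big(\Delta_t(u_k)+\lambda g(u_k)\big)=\big(H_{uu}[t]+\lambda g''[t]\big)v_k^2+o(1)|v_k|^2.$$

On $B_k$, condition $(H_{M,\alpha})$ gives $2\sigma_k^{-2}\Delta_t(u_k)\ge\alpha|v_k|^2$. By (16), $Q(x_k)=Q(x_k^A)+o(1)$. We integrate, take the supremum over the multipliers and use (17):

$$\omega_k\ge\Omega(x_k^A)+\alpha\int_{B_k}|v_k|^2\,dt+o(1)\ge\alpha\|x_k\|_2^2+o(1)=\alpha+o(1).$$

Since $-\mu G(e_k)\ge0$, this contradicts (15). □

## 4. Necessary conditions

### 4.1. Restoration of feasibility

The control constraints can be restored by an explicit formula. Set

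$$\gamma(u):=\max(0,g_1(u),\dots,g_q(u)),\qquad\pi_t(u):=u+2\beta^{-1}\gamma(u)\,\bar v(t).$$

**Lemma 4.1.** *There is $\rho>0$ such that, for a.a. $t$ and all $u$ with $|u-\bar u(t)|\le2\rho$, we have $\pi_t(u)\in U$, and $g_i(u)<0$ whenever $g_i[t]<-\varepsilon_R$.*

**Proof.** The second assertion holds by uniform continuity. Put $s:=2\gamma(u)/\beta=O(\rho)$. For small $\rho$ we have $s\le1$, and the mean value theorem and (A2) give

$$g_i(u+s\bar v(t))=(1-s)g_i(u)+s\big(g_i[t]+g_i'[t]\bar v(t)+O(\rho)\big)\le\gamma(u)-\tfrac12s\beta=0.\qquad\square$$

**Lemma 4.2.** *For every tangent $M$-perturbation there are feasible points $\hat e_k$ such that $\|\hat e_k-e_k\|_\infty=o(\sigma_k)$ and $J(\hat e_k)=J^\mu(e_k)+o(\sigma_k^2)$.*

**Proof.** By (10), $\delta_k:=d(G(e_k))=o(\sigma_k)$. Let $\theta$ range over the closed ball $D_k\subset\mathbb R^r$ with center $G(e_k)$ and radius $\delta_k$. All estimates below are uniform in $\theta$. By (8), $(v,z_0):=R(\theta)$ has norm $O(\delta_k)$ in $E$. Define $e_k^\theta:=(u_k^\theta,\,y_k(0)+z_0)$, where

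$$u_k^\theta(t):=\begin{cases}\pi_t(u_k(t)+v(t))&\text{if }|u_k(t)-\bar u(t)|\le\rho,\\ u_k(t)&\text{otherwise.}\end{cases}$$

The mapping $\theta\mapsto e_k^\theta\in E$ is continuous. For large $k$, Lemma 4.1 gives $u_k^\theta(t)\in U$ a.e. We claim that

$$|u_k^\theta-u_k-v|\le c\,(|u_k-\bar u|+|v|)\,|v|\quad\text{a.e.}\tag{18}$$

If $|u_k-\bar u|>\rho$, this holds with $c=1/\rho$. Otherwise we have to bound $\gamma(u_k+v)$, and by Lemma 4.1 only the indices with $g_i[t]\ge-\varepsilon_R$ matter. For these $g_i'[t]v=0$, so that

$$g_i(u_k+v)\le g_i(u_k+v)-g_i(u_k)-g_i'[t]v\le c\,(|u_k-\bar u|+|v|)\,|v|.$$

This proves (18).

It follows that $\|e_k^\theta-e_k\|_\infty=O(\delta_k)$ and $\|e_k^\theta-e_k-R(\theta)\|_2=O(\sigma_k\delta_k)$. By (10), and by (6) for the second relation,

$$G(e_k^\theta)-G'R(\theta)=G(e_k)+O(\sigma_k\delta_k),\qquad J^\mu(e_k^\theta)=J^\mu(e_k)+O(\sigma_k\delta_k).\tag{19}$$

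For large $k$, the continuous mapping $\theta\mapsto G(e_k^\theta)-G'R(\theta)$ therefore sends $D_k$ into itself. By Brouwer's theorem it has a fixed point $\theta$. Then $\hat e_k:=e_k^\theta$ satisfies $G(\hat e_k)=\theta+G'R(\theta)\in K_+$. So $\hat e_k$ is feasible and $J(\hat e_k)=J^\mu(\hat e_k)$. We conclude with (19). □

### 4.2. Needle and parabolic variations

**Proposition 4.3.** *Under* (A1)–(A3), *condition $(J_{M,\alpha})$ implies $(H_{M,\alpha})$ and $(\Omega_\alpha)$.*

**Proof.** The points $\hat e_k$ of Lemma 4.2 form a feasible $M$-perturbation, with the same $\sigma_k$. So $(J_{M,\alpha})$ and (11) give

$$\liminf_k\omega_k\ge\alpha\quad\text{for every tangent }M\text{-perturbation.}\tag{20}$$

*a) Needle variations.* Suppose that $(H_{M,\alpha})$ fails. By continuity, the violating values of $u$ can be taken in a countable dense subset of $U$. Hence there are $u^*\in U$, $M'<M$, $\alpha'<\alpha$ and a set $S$ of positive measure on which

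$$0<|u^*-\bar u(t)|\le M',\qquad\Delta_t(u^*)\le\tfrac12\alpha'|u^*-\bar u(t)|^2.$$

Choose $S_k\subset S$ with $0<\operatorname{meas}(S_k)\to0$. Let $u_k$ equal $u^*$ on $S_k$ and $\bar u$ elsewhere, and set $e_k:=(u_k,\bar y(0))$ and $\sigma_k:=\|u_k-\bar u\|_2$. Then $\|x_k\|_1\le\operatorname{meas}(S_k)^{1/2}\to0$. So this $M$-perturbation is tangent and $Q(x_k)\to0$. We get $\omega_k\le\alpha'+o(1)$, contrary to (20).

*b) Parabolic variations.* Let $x=(v,z_0)\in C_2$ with $\|x\|_2=1$. For a.a. $t$, the linear program of maximizing $\lambda g''[t]v(t)^2$ over the nonempty compact polyhedron $\Lambda_t$ has a solution. By duality there are $\lambda(t)$ and $\xi(t)\in\mathbb R^m$ such that

$$\lambda(t)\in\Lambda_t,\qquad g_i'[t]\xi(t)+g_i''[t]v(t)^2\le0\ \ (i\in I_t),\qquad H_u[t]\xi(t)=\lambda(t)g''[t]v(t)^2.\tag{21}$$

These conditions define a polyhedron, so by Remark 2.4 we may take $\lambda$ and $\xi$ measurable. No integrability of $\xi$ is needed. Let $\sigma_k:=1/k$, and define $\hat u_k$ and $\hat v_k$ by

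$$\hat u_k=\bar u+\sigma_k\hat v_k:=\pi_t\big(\bar u+\sigma_kv+\tfrac12\sigma_k^2\xi\big).$$

Fix $t$ outside a null set. Since $v(t)\in C_t$, Taylor's formula and (21) give $\gamma(\bar u+\sigma_kv+\frac12\sigma_k^2\xi)=o(\sigma_k^2)$. Therefore $\hat v_k=v+\frac12\sigma_k\xi+o(\sigma_k)$ at $t$. As $H_u[t]v(t)=0$, we obtain

$$h_k(t):=2\sigma_k^{-2}\Delta_t(\hat u_k)\ \longrightarrow\ H_u[t]\xi+H_{uu}[t]v^2=\big(H_{uu}[t]+\lambda g''[t]\big)v^2=:h(t).$$

The function $h$ is integrable because $\lambda$ is bounded. Let $A_k$ be the set of times at which

$$\hat u_k\in U,\qquad|\hat u_k-\bar u|\le M/2,\qquad|\hat v_k-v|+|h_k-h|\le1.$$

By Lemma 4.1 and the above limits, almost every $t$ belongs to $A_k$ for all large $k$. By dominated convergence, $x_k:=(\mathbf 1_{A_k}\hat v_k,z_0)\to x$ in $E_2$. Since $G'x\in K_+$, the sequence $\bar e+\sigma_kx_k$ is a tangent $M$-perturbation. Using dominated convergence again,

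$$\omega_k=\int_{A_k}h_k\,dt+Q(x_k)\ \longrightarrow\ \int_0^Th\,dt+Q(x)\le\Omega(x).$$

So $\Omega(x)\ge\alpha$ by (20), and $(\Omega_\alpha)$ follows by homogeneity. □

## 5. Characterization of quadratic growth

### 5.1. Weak quadratic growth

**Theorem 5.1.** *Let the feasible point $\bar e$ satisfy* (A1)–(A3).

(i) *For any $M,\alpha>0$, condition $(J_{M,\alpha})$ holds iff $(H_{M,\alpha})$ and $(\Omega_\alpha)$ hold.*

(ii) *Weak quadratic growth holds at $\bar e$ iff $(H_{M,\alpha})$ and $(\Omega_\alpha)$ hold for some $M,\alpha>0$.*

**Proof.** Propositions 3.1 and 4.3 give (i). Weak quadratic growth with constants $\alpha,\varepsilon$ implies $(J_{\varepsilon,\alpha})$. If weak quadratic growth fails, there are feasible $e_k\to\bar e$ in $E$ such that

$$J(e_k)<J(\bar e)+\sigma_k^2/k,\qquad\sigma_k:=\|e_k-\bar e\|_2>0.\tag{22}$$

This sequence violates $(J_{M,\alpha})$ for all $M,\alpha>0$. Thus (ii) follows from (i). □

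Part (ii) is [3, Thm. 5.5]. Conditions $(\Omega_\alpha)$ and $(H_{M,\alpha})$ are (134) and (136) of that paper, once the two growth constants are replaced by the smaller one. Part (i) shows in addition that the constant is preserved in both directions.

### 5.2. Bounded strong quadratic growth

The next result is what Theorems 4.8 and 5.5 of [3] give when combined.

**Corollary 5.2.** *Under* (A1)–(A3), *bounded strong quadratic growth holds at $\bar e$ iff weak quadratic growth holds and, for every $t\in[0,T]$, the function $H(\cdot,\bar y(t),p(t))$ has a unique minimizer over $U$, equal to $\bar u(t)$ for a.a. $t$.*

**Proof.** Assume bounded strong quadratic growth. Weak quadratic growth is then clear. For each integer $M\ge1$, $(J_{M,\alpha_M})$ holds for some $\alpha_M>0$, and hence so does $(H_{M,\alpha_M})$. Thus $\bar u(t)$ is the unique minimizer outside a null set. For an arbitrary $t$, take $t_k\to t$ outside this set with $\bar u(t_k)\to u^*\in U$. Passing to the limit in $(H_{M,\alpha_M})$ shows that $u^*$ is the unique minimizer at $t$.

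Conversely, Theorem 5.1 gives $(H_{\varepsilon,\alpha})$ and $(\Omega_\alpha)$ for some $\varepsilon,\alpha>0$. Fix $M>\varepsilon$. For a.a. $t$ and all $u\in U$ with $\varepsilon\le|u-\bar u(t)|\le M$, the value $\Delta_t(u)$ exceeds a positive constant: otherwise compactness would give two distinct minimizers at some time. So $(H_{M,\alpha_M})$ holds for some $\alpha_M\in(0,\alpha]$, and therefore so does $(J_{M,\alpha_M})$.

If bounded strong quadratic growth fails, some bounded feasible sequence with $\|y_k-\bar y\|_\infty\to0$ satisfies (22). For $M$ large, (12) and $J^\mu(e_k)\le J(e_k)$ give

$$\tfrac12\alpha_M\|u_k-\bar u\|_2^2\le\int_0^T\Delta_t(u_k)\,dt\le J(e_k)-J(\bar e)+o(1)\le o(1).$$

So $e_k$ is a feasible $M$-perturbation, and (22) contradicts $(J_{M,\alpha_M})$. □

**Remark 5.3.** Theorem 4.8 of [3] is itself stated without (A3), with an abstract restoration hypothesis in its converse part. We do not treat that version. Its direct part needs some additional hypothesis when $U$ is unbounded, as the following example shows.

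Let $T=1$, $m=1$ and $g\equiv-1$. Let $a(u):=(u^2-u^4)/(1+u^4)$. Let $b$ be smooth and Lipschitz, zero on $[-\frac12,\frac12]$, positive elsewhere, and tending to $0$ at infinity. Minimize $y_3(1)$ subject to

$$\dot y=(a(u),b(u),0),\qquad y_1(0)=y_2(0)=0,\qquad y_1(1)\le y_3(1),\quad y_2(1)\le y_3(1).$$

At $\bar e=0$, condition (61) of [3] holds, and the Hamiltonians of the multipliers are $H^\nu=\nu a+(1-\nu)b$, $\nu\in[0,1]$. Given $M$, there are small $\nu,\alpha>0$ with $H^\nu(u)\ge\alpha u^2$ for $|u|\le M$. Feasible points with $\|u\|_\infty\le M$ thus satisfy $J(e)\ge\int_0^1H^\nu(u)\,dt\ge\alpha\|u\|_2^2$ and $J(e)=|y_0|$. So bounded strong quadratic growth holds. However, $0$ minimizes $H^\nu$ over $U=\mathbb R$ only for $\nu=0$, and then it is not the unique minimizer.

## References

[1] A. Ben-Tal: Second-order and related extremality conditions in nonlinear programming, J. Optim. Theory Appl. 31 (1980) 143–165.

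[2] J. F. Bonnans, X. Dupuis, L. Pfeiffer: Second-order sufficient conditions for strong solutions to optimal control problems, ESAIM Control Optim. Calc. Var. 20 (2014) 704–724.

[3] J. F. Bonnans, N. P. Osmolovskiĭ: Second-order analysis of optimal control problems with control and initial-final state constraints, J. Convex Anal. 17 (2010) 885–913.

[4] H. Frankowska, N. P. Osmolovskiĭ: Second-order necessary optimality conditions for the Mayer problem subject to a general control constraint, in: Analysis and Geometry in Control Theory and its Applications, Springer INdAM Ser. 11, Springer, Cham (2015) 171–207.

[5] A. Hoffman: On approximate solutions of systems of linear inequalities, J. Res. Natl. Bur. Stand. 49 (1952) 263–265.

[6] E. S. Levitin, A. A. Milyutin, N. P. Osmolovskiĭ: Higher order conditions for local minima in problems with constraints, Russ. Math. Surv. 33(6) (1978) 97–168.

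[7] A. A. Milyutin, N. P. Osmolovskiĭ: Calculus of Variations and Optimal Control, AMS, Providence (1998).

[8] N. P. Osmolovskiĭ: Second-order sufficient optimality conditions for control problems with linearly independent gradients of control constraints, ESAIM Control Optim. Calc. Var. 18 (2012) 452–482.

[9] N. P. Osmolovskiĭ: A second-order sufficient condition for a weak local minimum in an optimal control problem with an inequality control constraint, Control Cybernet. 51 (2022) 151–169.

[10] N. P. Osmolovskiĭ, V. M. Veliov: Strong metric subregularity of the optimality mapping and second-order sufficient optimality conditions in extremal problems with constraints, arXiv:2411.09395 (2024).
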